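\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Designing Multi-layer Population Dispersal against SIS Epidemics: A Sharp Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an SIS epidemic in which several classes of individuals move among patches, each class according to its own Markov chain. We choose these chains, together with positive infection and recovery rates, to minimize the reproduction number. The constraints are linear in the stationary populations, the travel fluxes, and suitably weighted rates. Two parameters govern the problem. The first, $\kappa\ge1$, bounds the departure of the infection rates from a product of a class factor and a patch factor. The second, $\eta\ge0$, bounds one-way travel relative to recovery. We show that semidefinite programming attains, to any accuracy, the approximation factor $\Lambda=(1+\eta)(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. In particular, it finds the global optimum when $\kappa=1$ and $\eta=0$. For every other pair $(\kappa,\eta)$, attaining a smaller constant factor is NP-hard, even with at most two layers. The same constant sharply bounds the advantage of feedback policies that keep the populations stationary, obey the same bound on one-way travel, and meet the constraints on average. When the fluxes are unconstrained and $\kappa=1$, one convex test decides, outside the critical case, whether any time-varying dispersal that ignores individual health status can eradicate the disease.
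\end{abstract}

\begin{IEEEkeywords}
Epidemic control, multi-layer networks, travel restrictions, semidefinite programming, hardness of approximation
\end{IEEEkeywords}

\section{Introduction}

Restricting and rerouting travel are among the first measures taken against an epidemic, and their effect is hard to predict. Travel carries infection to new places. It also takes infected individuals away from the places where they transmit most, and it determines who meets whom. Patch models~\cite{arino,allen} describe all three effects. In the single-class SIS patch model, for example, speeding up all movement can only lower the reproduction number~\cite{gao}.

In this paper, we ask how the movement should be chosen. We use the model of Abhishek and Srivastava~\cite{source}, in which each class of individuals disperses on its own layer of a network. They proved a threshold theorem for this model and gave conditions under which dispersal compensates for low recovery rates. They also optimized the infection and recovery rates, for a given dispersal, by geometric programming. That program does not extend to the dispersal rates, which enter the linearized dynamics with both signs and also set the mix of classes in every patch.

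Convex methods for allocating prevention and treatment are well developed~\cite{preciado2014,smith}, and some interventions on travel are also known to be tractable. Preciado and Zargham~\cite{traffic} obtain traffic restrictions for a different metapopulation model from a semidefinite program. Ma, Liu, and Olshevsky~\cite{ma} compute optimal lockdown intensities, one per location, in a model whose individuals keep a fixed residence. Outside epidemiology, the spectral gap of a symmetric Markov process can be maximized by semidefinite programming in its edge weights~\cite{sun}. Our use of fluxes as variables follows this last idea.

Less is known when the travel pattern itself is designed. Talaei et al.~\cite{talaei} optimize travel rates by projected gradient descent and study convergence to a stationary point. Mass\'e et al.~\cite{masse} redirect flows in an SEIR patch model by optimizing the reproduction number numerically. McVinish, Pollett, and Shausan~\cite{mcvinish} choose the distribution of susceptible individuals against the worst movement of infected ones. On the negative side, it is NP-hard to minimize a spectral radius by deleting links~\cite{vanmieghem}, and to find a stable matrix in an interval family~\cite{blondel}. We are not aware of an earlier global guarantee, or an approximation threshold, for the design of multi-layer dispersal.

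Several of our tools are classical. Lower bounds on a Perron root by geometric symmetrization are due to Schwenk~\cite{schwenk} and Kolotilina~\cite{kolotilina}, and are related to the Donsker--Varadhan formula~\cite{dv}. Mierczy\'nski~\cite{mierczynski} extended such bounds to time-varying systems with a logarithmic Lyapunov function. Our upper bound uses a reverse Cauchy--Schwarz inequality~\cite{diaz}. Our hardness proof exploits the fact that a long non-symmetric chain changes its spectrum when it is closed into a loop~\cite{reichel}.

We make four contributions. They concern positive infection and recovery rates and polyhedral constraints on the variables introduced in Section~\ref{sec:model}, where $\kappa$ and $\eta$ are also defined. First, we give a polynomial-time algorithm that jointly designs the layers, the stationary populations, and the rates. Its reproduction number is within $(1+\epsilon)\Lambda$ of the minimum, where
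\begin{equation}\label{eq:Lambda}
\Lambda=(1+\eta)\Gamma,\qquad \Gamma=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.
\end{equation}
For reversible layers and infection rates of product form, $\Lambda=1$. Second, we prove that whenever $\Lambda>1$, no smaller constant is attainable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Third, we consider feedback policies that keep the populations stationary, respect the bound $\eta$, and meet the constraints on average. If such a policy eradicates the disease, then the static design that solves our program has reproduction number at most $\Lambda$, and this constant is again sharp. Fourth, for unconstrained fluxes we bound what any time-varying dispersal can achieve, even if it moves the populations. Static dispersal approaches this bound when $\kappa=1$.

Section~\ref{sec:model} formulates the design problem. Section~\ref{sec:convex} gives the algorithm, and Section~\ref{sec:hard} gives the matching hardness result. Section~\ref{sec:dynamic} treats time-varying policies. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes.

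\subsection*{Mathematical notation}
Vector inequalities are entrywise, and $\bs u\gg\bs v$ means that every entry of $\bs u-\bs v$ is positive. We write $\bs 1$ for the vector of ones and $\rho(\cdot)$ for the spectral radius. For a symmetric matrix $H$, the least eigenvalue is $\lambda_{\min}(H)$, and $H\succeq0$ means that $H$ is positive semidefinite. A matrix is Metzler if its off-diagonal entries are non-negative.

\section{SIS Model with Designed Multi-layer Dispersal}\label{sec:model}

There are $n$ patches and $m$ classes. We call the pair of a patch $i$ and a class $\alpha$ a node of layer $\alpha$. This node holds $x_i^\alpha>0$ individuals, of whom a fraction $p_i^\alpha$ is infected. Its infection and recovery rates are $\beta_i^\alpha>0$ and $\delta_i^\alpha>0$. Individuals of class $\alpha$ jump from $i$ to $j\ne i$ at rate $q_{ij}^\alpha\ge0$, whatever their health status. Put $x_i=\sum_\alpha x_i^\alpha$ and $X=\diag(\bs x)\in\real^{nm\times nm}$. We replace the rates by
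\begin{equation}\label{eq:vars}
c_{ij}^\alpha=x_i^\alpha q_{ij}^\alpha,\qquad
s_i^\alpha=x_i^\alpha\sqrt{\beta_i^\alpha},\qquad
d_i^\alpha=x_i^\alpha\delta_i^\alpha,
\end{equation}
with $c_{ii}^\alpha=0$. Thus $c_{ij}^\alpha$ is the flux of travelers from $i$ to $j$. Define the matrices $T$ and $M$ by
\begin{align*}
(T\bs p)_i^\alpha&=\frac{\beta_i^\alpha x_i^\alpha}{x_i}\sum_\sigma x_i^\sigma p_i^\sigma,\\
(M\bs p)_i^\alpha&=d_i^\alpha p_i^\alpha+\sum_j c_{ji}^\alpha(p_i^\alpha-p_j^\alpha).
\end{align*}
In the notation of~\cite{source}, $T=XBF$ and $M=X(D+L)$. The model of~\cite[Proposition 1]{source} becomes
\begin{subequations}\label{eq:model}
\begin{align}
x_i^\alpha\dot p_i^\alpha&=(1-p_i^\alpha)(T\bs p)_i^\alpha-(M\bs p)_i^\alpha,\label{eq:p}\\
\dot x_i^\alpha&=\sum_j(c_{ji}^\alpha-c_{ij}^\alpha).\label{eq:x}
\end{align}
\end{subequations}
It keeps $\bs p$ in $[0,1]^{nm}$.

A \emph{design} is a tuple $\xi=(\bs x,\bs c,\bs s,\bs d)$ with $\bs x,\bs s,\bs d\gg\bs0$ and $\bs c\ge\bs0$ whose populations are stationary:
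\begin{equation}\label{eq:balance}
\sum_jc_{ij}^\alpha=\sum_jc_{ji}^\alpha\quad\text{for all }i,\alpha.
\end{equation}
The rates are recovered from~\eqref{eq:vars}. Every model with strongly connected layers and positive infection and recovery rates gives a design, by taking its stationary populations.

The matrix $-M$ is Metzler and $M\bs1=\bs d\gg\bs0$, so $M^{-1}$ exists and is non-negative~\cite{berman}. The \emph{reproduction number} of a design is
\[
R_0(\xi)=\rho(M^{-1}T).
\]
The number $R_0-1$ has the sign of the spectral abscissa of $X^{-1}(T-M)$~\cite{vdd}, which is the threshold quantity in~\cite{source}. We record three standard facts.

\begin{lemma}[\bit{Test vectors}]\label{lem:test}
Let $\xi$ be a design and $r>0$.
\begin{enumerate}
\item If $T\bs u\le rM\bs u$ for some $\bs u\gg\bs0$, then $R_0\le r$.
\item If $R_0<r$, then $T\bs u\ll rM\bs u$ for some $\bs u\gg\bs0$.
\item If $R_0<1$, there are $C_0,\gamma_0>0$ such that all solutions of~\eqref{eq:p} in $[0,1]^{nm}$ satisfy $\|\bs p(t)\|_\infty\le C_0e^{-\gamma_0t}\|\bs p(0)\|_\infty$.
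\end{enumerate}
\end{lemma}
\begin{proof}
In (i), $M^{-1}T\bs u\le r\bs u$, which bounds the spectral radius. For (ii), take $\bs u=\sum_{k\ge0}(M^{-1}T/r)^k\bs1$, so that $(rM-T)\bs u=r\bs d$. For (iii), note that $\dot{\bs p}\le X^{-1}(T-M)\bs p$. This matrix is Metzler, and by (ii) it maps some $\bs u\gg\bs0$ to at most $-\gamma_0\bs u$. The comparison principle gives the claim.
\end{proof}

The design problem is
\begin{equation}\label{eq:problem}
R^*=\min_{\xi\in\mc P}R_0(\xi).
\end{equation}

\begin{assumption}[\bit{Feasible set}]\label{ass:P}
The set $\mc P$ is a non-empty bounded polyhedron, given by rational linear inequalities, and each of its points is a design.
\end{assumption}

Class sizes, patch capacities, forbidden routes, and linear budgets on travel or treatment are constraints of this form. So are bounds on the rates, which read
\begin{gather*}
\underline q\,x_i^\alpha\le c_{ij}^\alpha\le\bar q\,x_i^\alpha,\qquad
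\underline\delta\,x_i^\alpha\le d_i^\alpha\le\bar\delta\,x_i^\alpha,\\
\underline\beta^{1/2}x_i^\alpha\le s_i^\alpha\le\bar\beta^{1/2}x_i^\alpha.
\end{gather*}
Equal bounds fix a rate. The populations need not be fixed.

We call a design \emph{$\kappa$-separable} if there are positive numbers $\phi^\alpha$ and $\psi_i$ such that
\begin{equation}\label{eq:kappa}
\phi^\alpha\psi_i\le\beta_i^\alpha\le\kappa\,\phi^\alpha\psi_i\quad\text{for all }i,\alpha.
\end{equation}
We call it \emph{$\eta$-reciprocal} if
\begin{equation}\label{eq:eta}
\frac12\sum_j\Big(\sqrt{c_{ij}^\alpha}-\sqrt{c_{ji}^\alpha}\Big)^2\le\eta\,d_i^\alpha\quad\text{for all }i,\alpha.
\end{equation}
A \emph{two-way flux} is an equal amount added to $c_{ij}^\alpha$ and $c_{ji}^\alpha$. Adding one preserves~\eqref{eq:balance} and~\eqref{eq:eta}.

\begin{assumption}[\bit{Bounded asymmetry}]\label{ass:asym}
Each design in $\mc P$ is $\kappa$-separable and $\eta$-reciprocal.
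\end{assumption}

\begin{remark}[\bit{Meaning of the parameters}]
By compactness, every feasible set satisfies Assumption~\ref{ass:asym} for some $\kappa\ge1$ and $\eta\ge0$. We may take $\kappa=1$ if there is one class, or if the relative susceptibilities of the classes are the same in all patches. We may take $\eta=0$ exactly when all layers satisfy detailed balance, as random walks on undirected graphs and Metropolis--Hastings chains do. In general, \eqref{eq:eta} holds with $\eta=\max_{i,\alpha}\nu_i^\alpha/\delta_i^\alpha$, where $\nu_i^\alpha=\sum_{j\ne i}q_{ij}^\alpha$.
\end{remark}

\section{Analysis of the Design Problem: Convex Approximation}\label{sec:convex}

For $\bs z\in\real^{nm}$, define
\begin{align*}
\mc T(\bs z;\xi)&=\sum_i\frac1{x_i}\Big(\sum_\alpha s_i^\alpha z_i^\alpha\Big)^2,\\
\mc M(\bs z;\xi)&=\sum_{i,\alpha}d_i^\alpha(z_i^\alpha)^2+\frac12\sum_{i,j,\alpha}c_{ij}^\alpha(z_i^\alpha-z_j^\alpha)^2.
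\end{align*}
For fixed $\bs z$, the function $\mc M$ is linear in $\xi$. The function $\mc T$ is a sum of quadratic-over-linear terms, so it is convex in $\xi$. By~\eqref{eq:balance}, $\mc M(\bs z;\xi)=\bs z^\top M\bs z$ for every design. Let
\begin{equation}\label{eq:Rhat}
\hat R(\xi)=\max_{\bs z\ne\bs0}\frac{\mc T(\bs z;\xi)}{\mc M(\bs z;\xi)},\qquad
\hat R^*=\min_{\xi\in\mc P}\hat R(\xi).
\end{equation}
Taking absolute values shows that the maximum is attained at some $\bs z\ge\bs0$. Let $S\in\real^{nm\times n}$ have the entry $s_i^\alpha$ in row $(i,\alpha)$ and column $i$, and zeros elsewhere. For fixed $r>0$, the matrix
\[
H_r(\xi)=\begin{bmatrix}\frac12(M+M^\top)&S\\ S^\top&r\diag(x_1,\dots,x_n)\end{bmatrix}
\]
is linear in $\xi$.

\begin{theorem}[\bit{Joint design of dispersal and rates}]\label{thm:convex}
Let Assumptions~\ref{ass:P} and~\ref{ass:asym} hold, and let $\Gamma$ and $\Lambda$ be as in~\eqref{eq:Lambda}. Then:
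\begin{enumerate}
\item $\hat R(\xi)\le r$ if and only if $H_r(\xi)\succeq0$;
\item every $\xi\in\mc P$ satisfies
\[
\frac{\hat R(\xi)}{1+\eta}\le R_0(\xi)\le\Gamma\hat R(\xi);
\]
\item given a rational $\epsilon\in(0,1)$, one can compute $\xi\in\mc P$ with $R_0(\xi)\le(1+\epsilon)\Lambda R^*$ in time polynomial in the input length and $\log(1/\epsilon)$, without knowing $\kappa$ or $\eta$;
\item if $\kappa=1$ and $\eta=0$, then $R_0=\hat R$ on $\mc P$, and the sublevel sets of $R_0$ in $\mc P$ are convex.
\end{enumerate}
\end{theorem}

The proof uses two inequalities that we need again in Section~\ref{sec:dynamic}.

\begin{lemma}[\bit{Symmetrization}]\label{lem:sym}
Let $\bs p\gg\bs0$ and $\bs z\ge\bs0$. Then
\begin{equation}\label{eq:symT}
\sum_{i,\alpha}\frac{(z_i^\alpha)^2}{p_i^\alpha}(T\bs p)_i^\alpha\ge\mc T(\bs z;\xi),
\end{equation}
whatever the fluxes. If $\xi$ is an $\eta$-reciprocal design, then also
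\begin{equation}\label{eq:symM}
\sum_{i,\alpha}\frac{(z_i^\alpha)^2}{p_i^\alpha}(M\bs p)_i^\alpha\le(1+\eta)\mc M(\bs z;\xi).
\end{equation}
\end{lemma}
\begin{proof}
In each patch, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_\alpha\frac{\beta_i^\alpha x_i^\alpha(z_i^\alpha)^2}{p_i^\alpha}\Big)\Big(\sum_\alpha x_i^\alpha p_i^\alpha\Big)\ge\Big(\sum_\alpha s_i^\alpha z_i^\alpha\Big)^2.
\]
Dividing by $x_i$ and summing proves~\eqref{eq:symT}.

For~\eqref{eq:symM}, fix a layer, drop its index, and put $g_{ij}=\sqrt{c_{ij}c_{ji}}$. Pairing the terms $(i,j)$ and $(j,i)$ and using the arithmetic--geometric mean inequality gives
\[
\sum_{i,j}c_{ji}z_i^2\frac{p_j}{p_i}\ge\sum_{i,j}g_{ij}z_iz_j.
\]
By~\eqref{eq:balance} and~\eqref{eq:eta},
\[
\sum_jc_{ji}=\frac12\sum_j(c_{ij}+c_{ji})\le\eta d_i+\sum_jg_{ij}.
\]
Hence the layer contributes at most
\[
(1+\eta)\sum_id_iz_i^2+\frac12\sum_{i,j}g_{ij}(z_i-z_j)^2
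\]
to the left side of~\eqref{eq:symM}. It remains to use $g_{ij}\le(c_{ij}+c_{ji})/2$ and sum over the layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The Schur complement of the lower right block of $H_r$ has the quadratic form $\mc M-\mc T/r$. This proves (i).

\noindent\textbf{Lower bound in (ii):}
Let $r>R_0$ and take $\bs u$ from Lemma~\ref{lem:test}(ii). Multiply row $(i,\alpha)$ of $T\bs u\le rM\bs u$ by $(z_i^\alpha)^2/u_i^\alpha$ and sum. Lemma~\ref{lem:sym} gives $\mc T\le r(1+\eta)\mc M$ for all $\bs z\ge\bs0$. Let $r$ decrease to $R_0$.

\noindent\textbf{Upper bound in (ii):}
By the Perron--Frobenius theorem, $T\bs u=R_0M\bs u$ for some non-zero $\bs u\ge\bs0$. Put $g=\sqrt\kappa$ and write $\beta_i^\alpha=\phi^\alpha\psi_i(w_i^\alpha)^2$ with $w_i^\alpha\in[1,g]$. Let $z_i^\alpha=u_i^\alpha/\sqrt{\phi^\alpha}$ and $y_i^\alpha=x_i^\alpha u_i^\alpha$. Multiply row $(i,\alpha)$ of the eigenvalue equation by $u_i^\alpha/\phi^\alpha$ and sum. Since $M$ does not couple different layers,
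\begin{equation}\label{eq:energy}
R_0\,\mc M(\bs z;\xi)=\sum_i\frac{\psi_i}{x_i}\Big(\sum_\alpha(w_i^\alpha)^2y_i^\alpha\Big)\Big(\sum_\alpha y_i^\alpha\Big).
\end{equation}
For $w\in[1,g]$ we have $w^2+g\le(1+g)w$. With sums over the classes of one patch, it follows that
\begin{align*}
4g\Big(\sum w^2y\Big)\Big(\sum y\Big)&\le\Big(\sum w^2y+g\sum y\Big)^2\\
&\le(1+g)^2\Big(\sum wy\Big)^2.
\end{align*}
Moreover, $\sqrt{\psi_i}\,w_i^\alpha y_i^\alpha=s_i^\alpha z_i^\alpha$. The right side of~\eqref{eq:energy} is therefore at most $\Gamma\mc T(\bs z;\xi)$, and $R_0\le\Gamma\hat R$. Statement (iv) follows from (i) and (ii).

\noindent\textbf{The algorithm:}
By (ii), $\hat R^*\le(1+\eta)R^*$. So it suffices to find $\xi\in\mc P$ with $\hat R(\xi)\le(1+\epsilon)\hat R^*$.

The vertices of $\mc P$ have polynomial encoding length. We can therefore compute $\theta\in(0,1)$, of polynomial length, such that $\hat R$ and all entries of $\bs x,\bs s,\bs d$ lie in $[\theta,1/\theta]$ throughout $\mc P$. Let $\tau=\epsilon\theta^2/8$, and let $r\in[\theta,1/\theta]$ be rational.

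The function $\xi\mapsto-\lambda_{\min}(H_r(\xi))$ is convex and can be evaluated to any precision in polynomial time. The ellipsoid method minimizes such a function over a rational polytope, up to an additive error $\tau/2$, in time polynomial in the input length and $\log(1/\tau)$~\cite[Section 4.3]{gls}. Thus we either learn that no point of $\mc P$ has $H_r\succeq0$, or find $\xi\in\mc P$ with $H_r(\xi)+\tau I\succeq0$. In the first case, $\hat R^*>r$. In the second case, $\tau I$ is at most $\epsilon/8$ times each diagonal block of $H_r(\xi)$, and the Schur complement gives $\hat R(\xi)\le(1+\epsilon/8)^2r$.

Bisect on $r$ until the ratio of the end points is at most $1+\epsilon/8$. Since $(1+\epsilon/8)^3\le1+\epsilon$, this proves (iii).
\end{proof}

\section{Analysis of the Design Problem: Matching Hardness}\label{sec:hard}

We now show that the factor $\Lambda$ is the best that any efficient algorithm can guarantee.

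\begin{theorem}[\bit{Approximation threshold}]\label{thm:hard}
Fix $\kappa\ge1$ and $\eta\ge0$ with $(\kappa,\eta)\ne(1,0)$, and fix $\lambda\in[1,\Lambda)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns $\xi\in\mc P$ with $R_0(\xi)\le\lambda R^*$ for all $\mc P$ satisfying Assumptions~\ref{ass:P} and~\ref{ass:asym}. This remains true under all of the following restrictions:
\begin{enumerate}
\item there are at most two layers, and one if $\kappa=1$;
\item each layer of each feasible design is strongly connected;
\item the populations and the infection and recovery rates are fixed;
\item the only decision is how much to reduce the two-way flux on given routes of one layer, under one budget on the total reduction.
\end{enumerate}
\end{theorem}

The reduction uses a long chain of patches, which we call a corridor. Infection drifts along the corridor and multiplies on the way, and is then swept out of its far end. The reproduction number of the corridor is close to $1/(1+\eta)$. However, even a weak route from a downstream patch back to an upstream patch raises it to nearly $\Gamma$. The next lemma, proved in the Appendix, gives the properties that we need.

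\begin{lemma}[\bit{Corridor}]\label{lem:corridor}
Let $r_-$ and $r_+$ be rational numbers with $1/(1+\eta)<r_-<r_+<\Gamma$. There are rational constants $\omega,\gamma>0$ and a positive integer $C$ with the following property. For every even $L\ge2$ one can construct, in time polynomial in $L$, an $\eta$-reciprocal design with $O(L)$ patches, three of which are marked, such that:
\begin{enumerate}
\item $m\le2$, with $m=1$ if $\kappa=1$; all infection rates lie in $[1,\kappa]$; and the diagonal entries of $M$ are at most $C$;
\item $T\bs u=\bs u\le r_-M\bs u$ for some $\bs u$ with entries in $[1,2^{CL}]$;
\item if $\bs p\gg\bs0$ and $T\bs p\le r_+(M+\omega I)\bs p$, then any two distinct marked patches $v,v'$ satisfy
\[
\big|\log(p_v^1/p_{v'}^1)\big|\ge\gamma L-C.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $\lambda<\Lambda$, we can choose $r_\pm$ as in Lemma~\ref{lem:corridor} with $r_+>\lambda r_-$. Choose a rational $\epsilon\in(0,\omega/2]$ so small that $r_0=(1/r_--\epsilon)^{-1}$ is positive and $\lambda r_0<r_+$.

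We reduce from the three-terminal cut problem. Its input is an undirected graph $(\mc V,\mc E)$ with $\mc E\ne\emptyset$, three terminal vertices, and an integer $k\ge0$. It asks whether deleting at most $k$ edges can leave the terminals in three different components. This problem is NP-complete~\cite{dahlhaus}.

\noindent\textbf{Construction:}
Put
\[
c_0=\frac{\omega}{2|\mc E|(k+1)},\qquad C'=C+\frac1{r_-}+\omega.
\]
Take an even $L$, bounded by a polynomial in the input length, with
\begin{equation}\label{eq:L}
\gamma L-C>|\mc V|\log(C'/c_0).
\end{equation}
Build the corridor and identify its marked patches with the terminals. For every other vertex add a patch, with $x=s=1$ and $d=1/r_-$ in each layer. Let $n$ be the total number of patches. For each edge $e\in\mc E$, add in layer~1 the two-way flux
\[
\frac{\omega}{2|\mc E|}(1-y_e),\quad\text{where }0\le y_e\le1\text{ and }\sum_ey_e\le k.
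\]
Finally, add a fixed two-way background flux $\epsilon2^{-CL}/n$ between every two patches in every layer. As $\bs y$ varies, these designs form a polytope $\mc P$ of polynomial encoding length. It satisfies both assumptions and all four restrictions. Write $T',M'$ for the matrices of a design in $\mc P$.

\noindent\textbf{If a cut exists, then $R^*\le r_0$:}
Set $y_e=1$ on the cut and $y_e=0$ elsewhere. We extend the vector $\bs u$ of Lemma~\ref{lem:corridor}(ii) to the added patches. If such a patch lies in the component of a terminal $v$ after the cut, give all its nodes the value $u_v^1$. Otherwise give them the value $1$. Then $T'\bs u=\bs u$.

Every uncut edge joins two nodes of equal value, so it contributes nothing to $M'\bs u$. Without the background flux we would therefore have $M'\bs u\ge\bs u/r_-$. The background flux lowers each entry of $M'\bs u$ by at most $\epsilon$, and $\bs u\ge\bs1$. Hence $M'\bs u\ge\bs u/r_0$, and Lemma~\ref{lem:test}(i) gives $R_0\le r_0$.

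\noindent\textbf{If no cut exists, then $R^*\ge r_+$:}
Let $\bs y$ be feasible. At most $k$ edges have $y_e>k/(k+1)$, and deleting them does not separate the terminals. So two distinct terminals $v,v'$ are joined by a path of at most $|\mc V|$ edges, each carrying a two-way flux of at least $c_0$.

Suppose that $R_0<r_+$. By Lemma~\ref{lem:test}(ii), $T'\bs p\le r_+M'\bs p$ for some $\bs p\gg\bs0$. The total added flux into any node is at most $\omega$. Hence the restriction of $\bs p$ to the corridor satisfies $T\bs p\le r_+(M+\omega I)\bs p$, and
\[
\big|\log(p_v^1/p_{v'}^1)\big|\ge\gamma L-C.
\]
On the other hand, $M'\bs p\ge\bs0$, and the diagonal entries of $M'$ are at most $C'$. Thus $c_0p_j^1\le C'p_i^1$ for neighbors $i,j$ on the path, in either order. This gives
\[
\big|\log(p_v^1/p_{v'}^1)\big|\le|\mc V|\log(C'/c_0),
\]
contradicting~\eqref{eq:L}.

A $\lambda$-approximate design has $R_0\le\lambda r_0$ in the first case and $R_0\ge r_+$ in the second. Fix a rational $r\in(\lambda r_0,r_+)$. By Lemma~\ref{lem:test}, the linear system $T'\bs u\le rM'\bs u$, $\bs u\ge\bs1$, is feasible for this design exactly in the first case. So we could decide the cut problem in polynomial time.
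\end{proof}

\begin{remark}[\bit{Effect of a second layer}]
With one reversible layer, problem~\eqref{eq:problem} can be solved to any accuracy for arbitrary infection rates. With two reversible layers, it is NP-hard as soon as any fixed departure $\kappa>1$ from product form is allowed.
\end{remark}

\section{Time-varying Intervention Strategies}\label{sec:dynamic}

An authority can also open and close routes over time, or respond to the observed prevalence. A \emph{policy} is a measurable, locally bounded choice of rates $q_{ij}^\alpha(t)\ge0$, $\beta_i^\alpha(t)>0$, and $\delta_i^\alpha(t)>0$. Any feedback law whose rates have these properties along its trajectory defines a policy.

We take $\bs x(0)\gg\bs0$ and $\bs p(0)\in(0,1]^{nm}$. By~\eqref{eq:model}, both conditions then hold at all times. Let $\xi(t)$ be given by~\eqref{eq:vars}, and put
\[
\bar\xi(t)=\frac1t\int_0^t\xi(t')\,dt',\qquad
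p_\infty=\limsup_{t\to\infty}\|\bs p(t)\|_\infty.
\]
The policy \emph{eradicates} the disease if $p_\infty=0$. It is \emph{feasible on average} if $\bar\xi(t)$ has a limit point in $\mc P$ as $t\to\infty$. This holds, in particular, if $\xi(t)\in\mc P$ for all $t$.

\subsection{Policies with stationary populations}

\begin{theorem}[\bit{Value of feedback}]\label{thm:feedback}
Let Assumptions~\ref{ass:P} and~\ref{ass:asym} hold, and let $\hat\xi$ minimize $\hat R$ over $\mc P$.
\begin{enumerate}
\item If a policy is feasible on average and each $\xi(t)$ is an $\eta$-reciprocal design, then
\[
p_\infty\ge1-\frac{1+\eta}{\hat R^*}\ge1-\frac{\Lambda}{R_0(\hat\xi)}.
\]
In particular, if it eradicates the disease, then $R_0(\hat\xi)\le\Lambda$.
\item The last bound is sharp. For every $\lambda\in[1,\Lambda)$, some periodic policy eradicates the disease from all initial infections, although its time average has $R_0>\lambda$. The values of this policy and its average are $\kappa$-separable, $\eta$-reciprocal designs.
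\end{enumerate}
\end{theorem}
\begin{proof}
For (i), we may assume $p_\infty<1$. Fix $\vartheta\in(0,1-p_\infty)$, and choose $t_0$ such that $1-p_i^\alpha(t)\ge\vartheta$ for all nodes and all $t\ge t_0$. Let $\xi^\circ\in\mc P$ be a limit point of $\bar\xi(t)$, and let $\bs z\ge\bs0$ attain $\hat R(\xi^\circ)$. Define
\begin{equation}\label{eq:V}
V(t)=\sum_{i,\alpha}x_i^\alpha(z_i^\alpha)^2\log p_i^\alpha(t)\le0.
\end{equation}
The populations are constant by~\eqref{eq:balance}. Therefore~\eqref{eq:p} and Lemma~\ref{lem:sym} give $\dot V\ge\Phi(\xi(t))$ for almost all $t\ge t_0$, where
\[
\Phi(\xi)=\vartheta\,\mc T(\bs z;\xi)-(1+\eta)\mc M(\bs z;\xi).
\]
The function $\Phi$ is convex and continuous on $\{\bs x\gg\bs0\}$. By Jensen's inequality,
\[
0\ge V(t)\ge t\,\Phi(\bar\xi(t))+V(t_0)-\int_0^{t_0}\Phi(\xi(t'))\,dt'.
\]
Divide by $t$ and pass to the limit along a sequence on which $\bar\xi(t)\to\xi^\circ$. We obtain $\Phi(\xi^\circ)\le0$, so $\vartheta\hat R^*\le\vartheta\hat R(\xi^\circ)\le1+\eta$. Letting $\vartheta$ increase to $1-p_\infty$ proves the first inequality. The second follows from $R_0(\hat\xi)\le\Gamma\hat R^*$.

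For (ii), choose $r_\pm$ as in Lemma~\ref{lem:corridor} and a rational square $r$ with $r_-<r<r_+/\lambda$. Take a corridor with
\[
\gamma L-C>\log\frac{C+\omega}{\omega}.
\]
Let $\xi^y$ be this corridor with all infection rates divided by $r$, and with a two-way flux $y$ added in layer~1 between two marked patches $v,v'$. Then $R_0(\xi^0)\le r_-/r<1$.

We claim that $R_0(\xi^\omega)\ge r_+/r>\lambda$. Otherwise, Lemma~\ref{lem:test}(ii) gives a vector $\bs p$ to which Lemma~\ref{lem:corridor}(iii) applies. As in the proof of Theorem~\ref{thm:hard}, the added route also forces $|\log(p_v^1/p_{v'}^1)|\le\log((C+\omega)/\omega)$. This contradicts the choice of $L$.

Now use $\xi^0$ for a time $\tau$, use $\xi^{(\tau+1)\omega}$ for unit time, and repeat. The time average is $\xi^\omega$. By Lemma~\ref{lem:test}(iii), the first phase multiplies $\|\bs p\|_\infty$ by at most $C_0e^{-\gamma_0\tau}$. In the second phase, $X^{-1}(T-M)\bs1\le(\kappa/r)\bs1$ whatever the flux, so $\|\bs p\|_\infty$ grows by a factor of at most $e^{\kappa/r}$. For large $\tau$, the product of the two factors is less than one.
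\end{proof}

When $\kappa=1$ and $\eta=0$, Theorems~\ref{thm:convex} and~\ref{thm:feedback} give a dichotomy. If $R^*<1$, the static design $\hat\xi$ eradicates the disease. If $R^*>1$, no policy that satisfies detailed balance at all times and is feasible on average does so.

\subsection{Policies with unrestricted dispersal}

We now let the fluxes be arbitrary, so that they may be one-way and may move the populations. Let $\mc X$ be a non-empty polytope of positive triples $(\bs x,\bs s,\bs d)$ satisfying~\eqref{eq:kappa}. Define
\[
\hat R_\infty(\bs x,\bs s,\bs d)=\max_{\bs z\in\real^m\setminus\{\bs0\}}
\frac{\sum_i\big(\sum_\alpha s_i^\alpha z^\alpha\big)^2/x_i}{\sum_{i,\alpha}d_i^\alpha(z^\alpha)^2},
\]
and let $\hat R_\infty^*$ be its minimum over $\mc X$. This is~\eqref{eq:Rhat} restricted to vectors that are constant on each layer. As in Theorem~\ref{thm:convex}(i), the condition $\hat R_\infty\le r$ is a linear matrix inequality, now of order $m+n$.

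\begin{theorem}[\bit{Limit of control by dispersal}]\label{thm:free}
With $\mc X$ as above:
\begin{enumerate}
\item every policy whose running average of $(\bs x,\bs s,\bs d)$ has a limit point in $\mc X$ satisfies $p_\infty\ge1-1/\hat R_\infty^*$;
\item fix a connected undirected graph on the patches for each layer, and a minimizer of $\hat R_\infty$ in $\mc X$. The static design $\xi_K$ with two-way flux $K$ on every edge satisfies
\[
\limsup_{K\to\infty}R_0(\xi_K)\le\Gamma\hat R_\infty^*.
\]
\end{enumerate}
Hence, for $\kappa=1$, eradication by a policy as in (i) is possible if $\hat R_\infty^*<1$ and impossible if $\hat R_\infty^*>1$.
\end{theorem}
\begin{proof}
For (i), use~\eqref{eq:V} with $z_i^\alpha=z^\alpha$, where $\bs z$ attains $\hat R_\infty$ at the limit point. The populations now depend on time. By~\eqref{eq:p} and~\eqref{eq:x}, the fluxes of layer $\alpha$ contribute
\[
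(z^\alpha)^2\sum_{i,j}c_{ji}^\alpha\Big(\frac{p_j^\alpha}{p_i^\alpha}-1-\log\frac{p_j^\alpha}{p_i^\alpha}\Big)\ge0
\]
to $\dot V$. This is the usual decrease of relative entropy under a Markov process. With $\vartheta$ and $t_0$ as before, \eqref{eq:symT} gives
\[
\dot V\ge\vartheta\,\mc T(\bs z;\xi(t))-\sum_{i,\alpha}d_i^\alpha(t)(z^\alpha)^2
\]
for almost all $t\ge t_0$. The right side is convex in $(\bs x,\bs s,\bs d)$. The averaging argument of Theorem~\ref{thm:feedback} yields $\vartheta\hat R_\infty^*\le1$, which proves (i).

For (ii), let $\bs z_K$ be a unit vector attaining $\hat R(\xi_K)$. We have $\hat R(\xi_K)\ge\hat R_\infty^*>0$, and $\mc T$ does not depend on $K$. So $\mc M(\bs z_K;\xi_K)$ stays bounded as $K\to\infty$. Since the graphs are connected, every limit point of $\bs z_K$ is constant on each layer. Dropping the flux terms from the denominator in~\eqref{eq:Rhat} now gives $\limsup_K\hat R(\xi_K)\le\hat R_\infty^*$. The upper bound of Theorem~\ref{thm:convex}(ii), whose proof applies to any $\kappa$-separable design, completes the argument.
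\end{proof}

\section{Numerical Illustrations}\label{sec:examples}

\subsection{Size of the approximation factor}
For $\kappa=2$, $4$, and $9$, the factor $\Gamma$ is about $1.030$, $1.125$, and $1.333$. If opposite fluxes on each route differ by a factor of at most $w$, then~\eqref{eq:eta} holds with
\[
\eta=\frac{(\sqrt w-1)^2}{w+1}\max_{i,\alpha}\frac{\nu_i^\alpha}{\delta_i^\alpha}.
\]
For example, take $\kappa=w=2$ and $\nu_i^\alpha\le\delta_i^\alpha/2$. Then $\Lambda<1.06$, so the design $\hat\xi$ is within six percent of the global optimum, for any number of patches and layers.

\subsection{Partial sorting of the classes}
Take two classes of unit size and two patches of unit population, with $x_1^1=x_2^2=f$ and $x_2^1=x_1^2=1-f$. Let $\delta_i^\alpha=1$ and $\beta_i^\alpha=0.28\,\phi^\alpha\psi_i$, where $\phi=(2,1)$ and $\psi=(4,1)$. Then $\hat R_\infty/0.28$ is the larger root $y$ of
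\[
y^2-\big(9f^2+6(1-f)^2\big)y+8(1-2f)^2=0.
\]
Uniform mixing, $f=1/2$, gives $\hat R_\infty=1.05$. Complete separation gives $1.12$ as $f\to0$ and $2.24$ as $f\to1$. The root is convex in $f$ and stationary at $f=2/9$, where $y=10/3$ and $\hat R_\infty=14/15$. By Theorem~\ref{thm:free}, no policy whose average occupancy is uniform can eradicate this disease. Sufficiently fast static dispersal with $f=2/9$ does eradicate it.

\section{Conclusions and Future Directions}\label{sec:conclusion}

We determined how well the reproduction number of the multi-layer SIS model can be minimized when the dispersal is a decision variable and the constraints are polyhedral. Semidefinite programming attains the factor $\Lambda$ to any accuracy, and no efficient algorithm attains a smaller constant unless $\mathrm P=\mathrm{NP}$. The same constant limits what feedback can gain under the conditions of Theorem~\ref{thm:feedback}.

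Our results do not cover policies that move the populations while the fluxes are constrained, except through the bound of Theorem~\ref{thm:free}(i). They also do not minimize the endemic prevalence when eradication is out of reach. These two problems, and models with a latent period, are left open.

\begin{thebibliography}{99}
\bibitem{arino} J.~Arino, J.~R. Davis, D.~Hartley, R.~Jordan, J.~M. Miller, and P.~van den Driessche, ``A multi-species epidemic model with spatial dynamics,'' \emph{Math. Med. Biol.}, vol.~22, pp.~129--142, 2005.
\bibitem{allen} L.~J.~S. Allen, B.~M. Bolker, Y.~Lou, and A.~L. Nevai, ``Asymptotic profiles of the steady states for an SIS epidemic patch model,'' \emph{SIAM J. Appl. Math.}, vol.~67, pp.~1283--1309, 2007.
\bibitem{gao} D.~Gao and C.-P. Dong, ``Fast diffusion inhibits disease outbreaks,'' arXiv:1907.12229, 2019.
\bibitem{source} V.~Abhishek and V.~Srivastava, ``SIS epidemic spreading under multi-layer population dispersal in patchy environments,'' arXiv:2211.00169, 2022.
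\bibitem{preciado2014} V.~M. Preciado, M.~Zargham, C.~Enyioha, A.~Jadbabaie, and G.~J. Pappas, ``Optimal resource allocation for network protection against spreading processes,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, pp.~99--108, 2014.
\bibitem{smith} K.~D. Smith and F.~Bullo, ``Convex optimization of the basic reproduction number,'' arXiv:2109.07643, 2021.
\bibitem{traffic} V.~M. Preciado and M.~Zargham, ``Traffic optimization to control epidemic outbreaks in metapopulation models,'' arXiv:1308.3793, 2013.
\bibitem{ma} Q.~Ma, Y.-Y. Liu, and A.~Olshevsky, ``Optimal lockdown for pandemic control,'' arXiv:2010.12923, 2020.
\bibitem{sun} J.~Sun, S.~Boyd, L.~Xiao, and P.~Diaconis, ``The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem,'' \emph{SIAM Review}, vol.~48, pp.~681--699, 2006.
\bibitem{talaei} M.~Talaei, A.~I. Rikos, A.~Olshevsky, L.~F. White, and I.~Ch. Paschalidis, ``Network-based epidemic control through optimal travel and quarantine management,'' arXiv:2407.19133, 2024.
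\bibitem{masse} P.-Y. Mass\'e, Q.~Laborde, M.~Cherifa, J.~Olay\'e, and L.~Oudre, ``Flow redirection for epidemic reaction-diffusion control,'' arXiv:2202.02017, 2022.
\bibitem{mcvinish} R.~McVinish, P.~K. Pollett, and A.~Shausan, ``Limiting the spread of disease through altered migration patterns,'' arXiv:1508.00293, 2015.
\bibitem{vanmieghem} P.~Van Mieghem et al., ``Decreasing the spectral radius of a graph by link removals,'' \emph{Phys. Rev. E}, vol.~84, 016101, 2011.
\bibitem{blondel} V.~Blondel and J.~N. Tsitsiklis, ``NP-hardness of some linear control design problems,'' \emph{SIAM J. Control Optim.}, vol.~35, pp.~2118--2127, 1997.
\bibitem{schwenk} A.~J. Schwenk, ``Tight bounds on the spectral radius of asymmetric nonnegative matrices,'' \emph{Linear Algebra Appl.}, vol.~75, pp.~257--265, 1986.
\bibitem{kolotilina} L.~Yu. Kolotilina, ``Lower bounds for the Perron root of a nonnegative matrix,'' \emph{Linear Algebra Appl.}, vol.~180, pp.~133--151, 1993.
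\bibitem{dv} M.~D. Donsker and S.~R.~S. Varadhan, ``On a variational formula for the principal eigenvalue for operators with maximum principle,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~72, pp.~780--783, 1975.
\bibitem{mierczynski} J.~Mierczy\'nski, ``Lower estimates of top Lyapunov exponent for cooperative random systems of linear ODEs,'' \emph{Proc. Amer. Math. Soc.}, vol.~143, pp.~1127--1135, 2015.
\bibitem{diaz} J.~B. Diaz and F.~T. Metcalf, ``Stronger forms of a class of inequalities of G.~P\'olya--G.~Szeg\H{o}, and L.~V. Kantorovich,'' \emph{Bull. Amer. Math. Soc.}, vol.~69, pp.~415--418, 1963.
\bibitem{reichel} L.~Reichel and L.~N. Trefethen, ``Eigenvalues and pseudo-eigenvalues of Toeplitz matrices,'' \emph{Linear Algebra Appl.}, vol.~162--164, pp.~153--185, 1992.
\bibitem{berman} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
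\bibitem{vdd} P.~van den Driessche and J.~Watmough, ``Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission,'' \emph{Math. Biosci.}, vol.~180, pp.~29--48, 2002.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{dahlhaus} E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D. Seymour, and M.~Yannakakis, ``The complexity of multiterminal cuts,'' \emph{SIAM J. Comput.}, vol.~23, pp.~864--894, 1994.
\end{thebibliography}

\appendix

The inequalities on $r_\pm$ in Lemma~\ref{lem:corridor} are strict. Decreasing $\kappa$ and $\eta$ slightly if necessary, we may therefore assume that $g=\sqrt\kappa$ and $\eta$ are rational. In both constructions below, the patches are the integers modulo $2J$, represented by $-J<i\le J$. Thus $|i|$ is the distance from $i$ to $0$ around the ring. All constants are independent of $L$.

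\subsection{Proof of Lemma~\ref{lem:corridor}: One layer}
Suppose $g=1$. Then $r_+<1$ and $\eta>0$. Choose an integer $\theta\ge2$ with $r_-(1+\eta-\eta/\theta)\ge1$. Let $m=1$ and $J=3L$, and mark the patches $L$, $2L$, and $3L$. Put $x_i=s_i=1$, so that $T=I$. Let a flux $\eta$ run from each patch $i$ to $i+1$. Put $d_i=1$ for $1\le i\le J$, and $d_i=1+\eta\theta$ otherwise. This is an $\eta$-reciprocal design, and (i) holds.

Let $u_i=\theta^{|i|}$. For $1\le i\le J$ we have $(M\bs u)_i=(1+\eta-\eta/\theta)u_i$. At the other patches, $u_{i-1}\le\theta u_i$ gives $(M\bs u)_i\ge(1+\eta)u_i$. This proves (ii).

Choose $\omega>0$ so small that $\gamma=(1/r_+-1-\omega)/\eta$ is positive. For $1\le i\le J$, the hypothesis of (iii) reads
\[
p_i/r_+\le(1+\omega+\eta)p_i-\eta p_{i-1}.
\]
Hence $p_{i-1}\le(1-\gamma)p_i\le e^{-\gamma}p_i$, which proves (iii). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:corridor}: Two layers}
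Suppose $g>1$. Choose an even $h\ge2$ with $r_-(1+\eta-\eta g^{-h})\ge1$. For $\omega,K>0$, put
\begin{gather*}
w=1+\eta+\omega,\qquad \zeta=\frac1{4+2w/K},\\
\gamma'=\zeta\frac{(1+g)^2}{g}-r_+(1+\omega).
\end{gather*}
Since $r_+<\Gamma$, we can fix a small rational $\omega$ and a large integer $K$ with $\gamma'>0$.

\noindent\textbf{Construction:}
Let $m=2$ and $J=2L+6h$, and mark the patches $4h$, $4h+L$, and $4h+2L$. Call the two nodes of patch $i$ by $A_i$ and $B_i$, where $A_i$ lies in layer~1 for even $i$ and in layer~2 for odd $i$. Give $A_i$ the population $(1+g)/(2g^2)$ and the infection rate $g^2$. Give $B_i$ the population $(1+g)/(2g)$ and the infection rate $1$. If $\bs p$ has the values $a_i$ at $A_i$ and $b_i$ at $B_i$, then
\begin{equation}\label{eq:Tcor}
(T\bs p)_{A_i}=\frac{a_i+gb_i}2,\qquad (T\bs p)_{B_i}=\frac{b_i+a_i/g}2.
\end{equation}
For $h\le i<J$, join $A_i$ and $B_{i+1}$ by a two-way flux $K$. For every $i$, let a one-way flux $\eta$ run from $A_i$ to $A_{i+h}$ and from $B_i$ to $B_{i+h}$. Each of these routes stays within a layer. At both nodes of patch $i$, put $d=1$ if $h\le i\le J$, and $d=1+\eta g^h$ otherwise. Equation~\eqref{eq:balance} holds, and the left side of~\eqref{eq:eta} equals $\eta$. So the design is $\eta$-reciprocal, and (i) holds.

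\noindent\textbf{Proof of (ii):}
Let $\bs u$ have the values $g^{|i|+1}$ at $A_i$ and $g^{|i|}$ at $B_i$. By~\eqref{eq:Tcor}, $T\bs u=\bs u$. The two-way routes join nodes of equal value and contribute nothing to $M\bs u$. For $h\le i\le J$, the values in patch $i-h$ are $g^{-h}$ times those in patch $i$. So $M\bs u=(1+\eta-\eta g^{-h})\bs u$ in these patches. In every other patch this ratio is at most $g^h$, so $M\bs u\ge(1+\eta)\bs u$ there. The entries of $\bs u$ lie in $[1,g^{J+1}]$. This proves (ii).

\noindent\textbf{Proof of (iii):}
For $h\le i<J$, the hypothesis at the nodes $A_i$ and $B_{i+1}$ reads
\begin{align*}
\frac{a_i+gb_i}{2r_+}&\le wa_i+K(a_i-b_{i+1})-\eta a_{i-h},\\
\frac{b_{i+1}+a_{i+1}/g}{2r_+}&\le wb_{i+1}+K(b_{i+1}-a_i)-\eta b_{i+1-h}.
\end{align*}
The right sides are positive, so each of $a_i$ and $b_{i+1}$ is at most $1+w/K$ times the other. With $P_i=a_i+b_{i+1}$, this gives
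\begin{equation}\label{eq:share}
\min\{a_i,b_{i+1}\}\ge2\zeta P_i\qquad(h\le i<J).
\end{equation}
Add the two inequalities, so that the terms in $K$ cancel. Apply~\eqref{eq:share} at $i-1$ and $i+1$, and use $2\zeta\le1/2$. For $h+1\le i\le J-2$, we obtain
\begin{equation}\label{eq:scalar}
\zeta\Big(2P_i+gP_{i-1}+\frac{P_{i+1}}g\Big)+r_+\eta P_{i-h}\le r_+wP_i.
\end{equation}
Let $\ell_i=\log P_i$. Inequality~\eqref{eq:scalar} bounds both ratios $P_{i\pm1}/P_i$ from above. Hence there is a constant $C_1$ with
\begin{equation}\label{eq:step}
|\ell_{i+1}-\ell_i|\le C_1\qquad(h+1\le i\le J-3).
\end{equation}
Next, divide~\eqref{eq:scalar} by $P_i$ and use $P_j/P_i\ge1+\ell_j-\ell_i$. This gives
\begin{equation}\label{eq:drift}
\gamma'\le\zeta g(\ell_i-\ell_{i-1})+\frac\zeta g(\ell_i-\ell_{i+1})+r_+\eta(\ell_i-\ell_{i-h}).
\end{equation}

Let $v<v'$ be marked patches, and put $\Delta=\ell_{v'}-\ell_v$. Sum~\eqref{eq:drift} over $v<i\le v'$. The three differences telescope to
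\[
\Delta,\qquad \ell_{v+1}-\ell_{v'+1},\qquad \sum_{j=0}^{h-1}(\ell_{v'-j}-\ell_{v-j}).
\]
All indices here lie between $3h+1$ and $J-3$. By~\eqref{eq:step}, the second expression is at most $|\Delta|+2C_1$, and the third is at most $h|\Delta|+h^2C_1$. Since $v'-v\ge L$, we conclude that
\[
\gamma'L\le C_2(|\Delta|+1)
\]
for a constant $C_2>0$.

The marked patches are even, so $p_v^1=a_v$ and $p_{v'}^1=a_{v'}$. By~\eqref{eq:share}, $\log(p_{v'}^1/p_v^1)$ differs from $\Delta$ by at most $\log(1/(2\zeta))$. Therefore (iii) holds with any positive rational $\gamma\le\gamma'/C_2$ and a large enough integer $C$. \hfill$\square$

\end{document}
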